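\documentclass[11pt]{article}

\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{assumptionB}{Assumption B}

\newcommand\dd{\mathop{}\!\mathrm{d}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ind{\mathbf{1}}
\newcommand\Pn{\mathbb{P}_n}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\TV}{TV}

\title{Treatment effects on life years lost under competing risks:
A short proof of asymptotic linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under competing risks, a treatment effect can be measured by the number of life years lost to a given cause. \citet{zm25} showed that a cross-fitted one-step estimator of the corresponding average treatment effect (ATE) is asymptotically linear and normal. In this paper, we give a short, self-contained proof of their theorem under the same assumptions. The error of the estimated influence function is written, observation by observation, as a martingale integral plus a drift. The mean of this identity is the second-order remainder, and its absolute value controls the empirical process term. Both facts follow from integration by parts. The identity also shows how hazard estimators with jumps must be handled, and it gives the exact remainder condition needed for the accompanying variable importance measure.
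\end{abstract}

\section{Introduction}

When follow-up can end for several reasons, the time lost before a fixed horizon can be divided among the causes \citep{andersen}. Comparing the time lost to one cause under two treatments gives an effect measured in days or years. For example, \citet{zm25} compared two antidepressants by the number of healthy days lost to non-response. They proposed a cross-fitted one-step estimator of the average treatment effect (ATE), and their main result, Theorem 1, states that it is asymptotically linear under positivity, uniform consistency of the cumulative hazard estimators, consistency of the propensity score estimator, and a rate condition on a remainder.

Their proof rests on two separate calculations. The first (their Lemma C.1) finds the remainder by carrying Duhamel's equation from the survival function to the cumulative incidence function and then to its integral. The second (their Lemma C.2) proves $L_2$-consistency of the estimated influence function. It bounds the errors in three derived functions in turn, splits the influence function into three terms, splits the last term again, and treats one piece by a backward equation obtained from a triple integral.

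Several related results are available. \citet{westling} study cross-fitted estimation of survival curves with one type of event. \citet{xu} treat restricted mean time lost through an influence function written with the censoring martingale, under their own regularity conditions. \citet{sandqvist} gives a bias formula for general censored outcomes, and takes consistency of the estimated pseudo-outcome as a hypothesis. Closest in method are two papers on multi-state models. \citet{mukhin} write the weights in the influence function as changes in an expected remaining outcome and obtain a product remainder, and \citet{deng} derive an exact remainder from the backward equation under the fitted hazards.

In this paper, we replace both calculations of \citet{zm25} by one pathwise identity, equation \eqref{eq:key}. A single function $D$ carries both the error of the plug-in term and the error of the compensator. The remainder is an integral against $D$, and consistency follows because $D$ is uniformly small. No expansion or bound for the error in the event-free survival function or the cumulative incidence function is needed, and no theorem on product integration is invoked. The contribution is this arrangement, as the ingredients are known. The backward equation \eqref{eq:back} appears near the end of the proof of Lemma C.2 in \citet{zm25}; we obtain it from the product rule and start from it. Equation \eqref{eq:m} is a formula of Duhamel type, and integration by parts is the classical route to continuity in the supremum norm \citep{gill}. The cross-fitting step is the usual one \citep{cher,kennedy}.

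Section \ref{sec:setup} fixes the notation and Section \ref{sec:estimand} describes the estimands. Section \ref{sec:est} states the results, and Section \ref{sec:disc} comments on their scope. The whole proof of the main theorem is in Appendix \ref{app:main}. The other appendices contain complements that it does not use.

\section{Notation and setup}\label{sec:setup}

The data are $n$ independent copies of $O=(\tilde T,\tilde\Delta,A,X)\sim P$. Here $X$ is a covariate vector, $A\in\{0,1\}$ is the treatment, and $\tilde T$ is the time at which follow-up ends, either by an event of type $\tilde\Delta\in\{1,2\}$ or by censoring, $\tilde\Delta=0$. We fix a horizon $t^*<\infty$ and a cause $j\in\{1,2\}$.

Let $\Lambda_1,\Lambda_2,\Lambda_C$ be the cumulative hazards of these three outcomes given $A=a$ and $X=x$. They are continuous on $[0,t^*]$; \citet{zm25} take them to be absolutely continuous. Let $\pi=P(A=a\mid X=x)$. The arguments $(a,x)$ are suppressed when possible. With $\Lambda=\Lambda_1+\Lambda_2$, the survival and cumulative incidence functions solve
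\begin{equation}\label{eq:SF}
\dd S=-S_-\dd\Lambda,\qquad \dd F_i=S_-\dd\Lambda_i,\qquad S(0)=1,\quad F_i(0)=0,
\end{equation}
where $S_-$ is the left limit, and $S_C=\exp(-\Lambda_C)$. Put $Y(s)=\ind(\tilde T\ge s)$, $N_i(s)=\ind(\tilde T\le s,\tilde\Delta=i)$ and $\dd M_i=\dd N_i-Y\dd\Lambda_i$. By the definition of the hazards,
\begin{equation}\label{eq:facts}
\E\{Y(s)\mid a,x\}=S(s)S_C(s),\qquad
\E\Big\{\int f\dd M_i\Bigm| a,x\Big\}=0
\end{equation}
for bounded non-random $f$. Throughout, $\int_s^t$ is over $(s,t]$, an integral without limits is over $(0,t^*]$, and $\sum_i$ is over $i=1,2$.

We write $\Pn$ for the sample average and $\norm{\cdot}$ for the $L_2(P)$-norm. The supremum norm and total variation over $[0,t^*]$ are $\norm{\cdot}_\infty$ and $\TV(\cdot)$. In $Pf$, $\E$ and $\norm{\cdot}$, estimated functions are held fixed.

\section{Estimands and nuisance parameters}\label{sec:estimand}

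The expected time lost to cause $j$ is $L_j(a,x)=\int F_j(u\mid a,x)\dd u$, and the target parameter is
$$
\psi_j=\E\{\tau_j(X)\},\qquad \tau_j(x)=L_j(1,x)-L_j(0,x).
$$
The identification conditions of \citet[Assumption A]{zm25} give $\psi_j$ its causal meaning. They play no further role here. Define
\begin{equation}\label{eq:def}
m(s)=\int_s^{t^*}\frac{F_j(u)-F_j(s)}{S(s)}\dd u,\qquad
H_i(s)=(t^*-s)\ind(i=j)-m(s).
\end{equation}
Thus $m(s)$ is the expected time lost to cause $j$ for a subject who is event-free at $s$, with $m(0)=L_j$ and $m(t^*)=0$. An event of type $i$ at time $s$ changes this prediction by $H_i(s)$, which is the function $H_{ij}(s,t^*\mid a,x)$ of \citet{zm25}.

The nuisance parameter is $\nu=(\Lambda_1,\Lambda_2,\Lambda_C,\pi)$. In an estimate $\hat\nu$, the cumulative hazards are nondecreasing, right-continuous and zero at zero, and they may jump. The functions $\hat S,\hat F_i,\hat m,\hat H_i,\hat M_i$ are computed from $\hat\nu$ by the formulas above. The function $\hat S_C$ may be either $\exp(-\hat\Lambda_C)$ or the product limit $\prod(1-\dd\hat\Lambda_C)$.

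For continuous estimates, \eqref{eq:SF} says that $\hat S=\exp(-\hat\Lambda)$ and $\dd\hat F_i=\hat S\dd\hat\Lambda_i$, which are the formulas displayed by \citet{zm25}. For estimates with jumps, \eqref{eq:SF} is the product-limit convention, which underlies the Duhamel and backward equations used in their proof. Proposition \ref{prop:exp} determines what happens if the exponential formulas are kept in the presence of jumps.

\section{Estimation and inference}\label{sec:est}

\subsection{Average treatment effect}

For arm $a$, let $g(s)=\pi S_C(s)$ and $W(s)=\ind(A=a)/g(s)$. With all functions evaluated at $(a,X)$, put
$$
\varphi_j^a(\nu)=m(0)+\sum_i\int WH_i\dd M_i .
$$
Let $\varphi_j=\varphi_j^1-\varphi_j^0$ and $\tilde\psi_{\psi_j}=\varphi_j(\nu)-\psi_j$. By \eqref{eq:facts}, $\E\{\varphi_j(\nu)\mid X\}=\tau_j(X)$, so $P\tilde\psi_{\psi_j}=0$.

Fix $K\ge2$ and divide $\{1,\dots,n\}$, independently of the data, into folds $\mathcal T_1,\dots,\mathcal T_K$ of sizes $n_1,\dots,n_K$. Multinomial fold labels are one choice. Let $\hat\nu_{-k}$ be fitted on the observations outside fold $k$. The estimator is
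$$
\hat\psi_j^{CF}=\frac1n\sum_{k=1}^K\sum_{r\in\mathcal T_k}\varphi_j(\hat\nu_{-k})(O_r).
$$
The assumptions involve two functions of $x$:
\begin{align*}
\varepsilon_a(x)&=|\hat\pi-\pi|+\norm{\hat\Lambda_1-\Lambda_1}_\infty
+\norm{\hat\Lambda_2-\Lambda_2}_\infty+\norm{\hat\Lambda_C-\Lambda_C}_\infty,\\
R_a(x)&=\sum_i\int S\hat H_i\Big(1-\frac{g}{\hat g}\Big)\dd(\hat\Lambda_i-\Lambda_i).
\end{align*}
A further subscript $k$ indicates that $\hat\nu=\hat\nu_{-k}$. The following is Assumption B of \citet{zm25}, with their labels and with their four consistency conditions collected into one.

\begin{assumptionB}
For $a=0,1$:
\begin{itemize}
\item[B1] For some constant $\eta>0$, the functions $S,\hat S,S_C,\hat S_C,\pi,\hat\pi$ exceed $\eta$ for all $s\le t^*$ and all $x$.
\item[B2] $\norm{\varepsilon_a}=o_p(1)$.
\item[B3] $PR_a=o_p(n^{-1/2})$.
\end{itemize}
\end{assumptionB}

The next lemma involves no asymptotics. It gives the mean and the size of the error in the influence function.

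\begin{lemma}\label{lem:key}
Under B1, there is a constant $c$, depending only on $\eta$ and $t^*$, such that $|\varphi_j^a(\nu)|\le c$ and
$$
\E\{\varphi_j^a(\hat\nu)-\varphi_j^a(\nu)\mid X\}=R_a(X),\qquad
|\varphi_j^a(\hat\nu)-\varphi_j^a(\nu)|\le c\,\varepsilon_a(X).
$$
\end{lemma}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The main theorem now follows from Chebyshev's inequality.

\begin{theorem}[\citealp{zm25}, Theorem 1]\label{thm:ate}
If every $\hat\nu_{-k}$ satisfies Assumption B, then
$$
\hat\psi_j^{CF}-\psi_j=\Pn\tilde\psi_{\psi_j}+o_p(n^{-1/2}),
\qquad
\sqrt n\,(\hat\psi_j^{CF}-\psi_j)\overset{d}{\to}\mathcal N(0,P\tilde\psi_{\psi_j}^2).
$$
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The proof does not use the efficiency of $\tilde\psi_{\psi_j}$, which is Lemma 1 of \citet{zm25}. That fact also follows from our Lemma \ref{lem:key}.

\begin{corollary}\label{cor:eif}
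If $S,S_C,\pi>\eta$, then $\tilde\psi_{\psi_j}$ is the efficient influence function of $\psi_j$ in the nonparametric model.
\end{corollary}
\begin{proof}
See Appendix \ref{app:eif}.
\end{proof}

We next consider the exponential formulas for estimates with jumps. Let $\delta_i=\delta_i(s)$ be the jump of $\hat\Lambda_i$ at $s$, and let $\delta=\delta_1+\delta_2$.

\begin{proposition}\label{prop:exp}
Suppose that $\hat S=\exp(-\hat\Lambda)$ and $\dd\hat F_i=\hat S\dd\hat\Lambda_i$ are used in place of \eqref{eq:SF}, and put
$$
Q_a(x)=\sum_{s\le t^*}S(s)\big\{(t^*-s)\delta_j(1-e^{-\delta})-\hat m(s)(e^{-\delta}-1+\delta)\big\}.
$$
If every $\hat\nu_{-k}$ satisfies Assumption B, then
$$
\hat\psi_j^{CF}-\psi_j=\Pn\tilde\psi_{\psi_j}-\sum_{k=1}^K\frac{n_k}{n}P(Q_{1,k}-Q_{0,k})+o_p(n^{-1/2}).
$$
The middle term is $o_p(n^{-1/2})$ if $P\sum_{s\le t^*}\delta(s)^2=o_p(n^{-1/2})$ for each arm and fold. Under Assumption B alone it need not be.
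\end{proposition}
\begin{proof}
See Appendix \ref{app:further}.
\end{proof}

Nothing is therefore lost by adopting \eqref{eq:SF}. With exponential formulas and unrestricted jumps the conclusion of Theorem \ref{thm:ate} can fail, and the proposition identifies all cases in which it holds.

\subsection{Best partially linear projection}

Lemma \ref{lem:key} is conditional on $X$, so it also applies to the variable importance measure of \citet{zm24,zm25}. Let $X_l$ be a square-integrable covariate and $X_{-l}$ the remaining ones. Put $E^l=\E(X_l\mid X_{-l})$, $\tau_j^l=\E\{\tau_j(X)\mid X_{-l}\}$ and $Z=X_l-E^l$, and suppose that $\chi=PZ^2>0$. With $\phi=\{\varphi_j(\nu)-\tau_j^l\}Z$, define
$$
\Omega_j^l=\frac{\E[\mathrm{cov}\{X_l,\tau_j(X)\mid X_{-l}\}]}{\E\{\mathrm{var}(X_l\mid X_{-l})\}}=\frac{P\phi}{\chi},
\qquad
\tilde\psi_{\Omega_j^l}=\frac{\phi-\Omega_j^lZ^2}{\chi}.
$$
Let $\hat Z=X_l-\hat E^l$ and $\hat\phi=\{\varphi_j(\hat\nu)-\hat\tau_j^l\}\hat Z$. The estimator is $\hat\Omega_j^{l,CF}=\hat\Gamma/\hat\chi$, where $\hat\Gamma$ and $\hat\chi$ are the cross-fitted averages of $\hat\phi$ and $\hat Z^2$.

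\begin{theorem}\label{thm:vim}
Suppose that in each fold B1 and B2 hold, that $|\hat Z|\le c_0$ almost surely for a constant $c_0$, and that $\norm{\hat\tau_j^l-\tau_j^l}$ and $\norm{\hat E^l-E^l}$ are $o_p(n^{-1/4})$. Then
$$
\hat\Omega_j^{l,CF}-\Omega_j^l=\Pn\tilde\psi_{\Omega_j^l}+\frac{b_n}{\chi}+o_p(n^{-1/2}),
\qquad
b_n=\sum_{k=1}^K\frac{n_k}{n}P\{\hat Z_k(R_{1,k}-R_{0,k})\}.
$$
In particular, if $P|R_{a,k}|=o_p(n^{-1/2})$ for all $a$ and $k$, then $\sqrt n(\hat\Omega_j^{l,CF}-\Omega_j^l)\overset{d}{\to}\mathcal N(0,P\tilde\psi_{\Omega_j^l}^2)$. This condition cannot be replaced by B3.
\end{theorem}
\begin{proof}
See Appendix \ref{app:further}.
\end{proof}

Theorem 2 of \citet{zm25} is stated under B3, but the last step of its proof uses the condition on $P|R_a|$. The distinction matters because $R_a(X)$ can have mean zero and still be correlated with $X_l$. It does not affect Theorem \ref{thm:ate}.

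\section{Discussion}\label{sec:disc}

We have obtained the remainder and the consistency of the estimated influence function from one identity. Its form does not depend on the outcome being time lost. Suppose that an event of type $i$ at $s\le t^*$ carries a right-continuous payoff $y_i(s)$ of bounded variation. Appendix \ref{app:main} then applies with $m(s)=S(s)^{-1}\sum_i\int_s^{t^*}y_i\dd F_i$ and $H_i=y_i-m$, and only the constants change. The choice $y_i=\ind(i=j)$ gives the ATE on the cumulative incidence at $t^*$.

As in the original theorem, B3 is a high-level condition. Verifying it for a particular learner, such as a random survival forest, is a separate problem that we have not addressed.

\newpage
\appendix

\section{Proof of the main asymptotic result}\label{app:main}

For right-continuous functions of bounded variation, the product rule is $\dd(fh)=f\dd h+h_-\dd f$. Integrating it gives
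\begin{equation}\label{eq:parts}
\Big|\int_s^tf\dd h\Big|\le\{2\norm{f}_\infty+\TV(f)\}\norm{h}_\infty,\qquad 0\le s\le t\le t^*.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:key}}]
Fix $a$ and $X=x$, and put
$$
D(t)=\sum_i\int_0^t\hat H_i\dd(\hat\Lambda_i-\Lambda_i).
$$

\noindent\textit{The identity.}
By \eqref{eq:def}, $S(s)m(s)=\int_s^{t^*}(t^*-u)\dd F_j(u)$, so the product rule gives $m\dd S+S_-\dd m=-(t^*-s)\dd F_j$. Insert \eqref{eq:SF} and divide by $S_-$ to get
\begin{equation}\label{eq:back}
\dd m=-\sum_iH_i\dd\Lambda_i .
\end{equation}
The same holds with hats. Since $H_i-\hat H_i=\hat m-m$, subtraction gives $\dd(\hat m-m)=(\hat m-m)\dd\Lambda-\dd D$. The true $S$ is continuous with $\dd S=-S\dd\Lambda$, so $\dd\{S(\hat m-m)\}=-S\dd D$. As $\hat m(t^*)=m(t^*)=0$,
\begin{equation}\label{eq:m}
S(s)\{\hat m(s)-m(s)\}=\int_s^{t^*}S\dd D .
\end{equation}
Using \eqref{eq:m} at $s=0$ and $\dd\hat M_i=\dd M_i-Y\dd(\hat\Lambda_i-\Lambda_i)$ in the definition of $\varphi_j^a$, we obtain
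\begin{equation}\label{eq:key}
\boxed{\;\varphi_j^a(\hat\nu)-\varphi_j^a(\nu)
=\sum_i\int(\hat W\hat H_i-WH_i)\dd M_i+\int(S-Y\hat W)\dd D.\;}
\end{equation}

\medskip\noindent\textit{Its size.}
Write $\lesssim$ for inequality up to a constant depending only on $\eta$ and $t^*$. The following bounds hold with and without hats. From $0\le F_j(u)-F_j(s)\le S(s)$ for $u\ge s$ we get $0\le m(s)\le t^*-s$, so $|H_i|\le t^*$. By B1, $\Lambda(t^*)=-\int\dd S/S_-\le1/\eta$. Hence $\TV(M_i)\lesssim1$ and, by \eqref{eq:back}, $\TV(H_i)\lesssim1$. Also, $S$ and $W$ are monotone with values in $[0,\eta^{-2}]$. In particular, $|\varphi_j^a(\nu)|\lesssim1$.

Inequality \eqref{eq:parts} with $f=\hat H_i$ gives $\norm{D}_\infty\lesssim\varepsilon_a$. Applied again with $h=D$, it gives
$$
\Big|\int_s^tS\dd D\Big|+\Big|\int_s^t\hat W\dd D\Big|\lesssim\varepsilon_a,\qquad 0\le s\le t\le t^*.
$$
This bounds the last term of \eqref{eq:key}, because $Y$ only stops the integral at $\tilde T$. By \eqref{eq:m}, it also gives $\norm{\hat H_i-H_i}_\infty=\norm{\hat m-m}_\infty\lesssim\varepsilon_a$. Next, $\norm{\hat W-W}_\infty\le\eta^{-4}\norm{\hat g-g}_\infty\lesssim\varepsilon_a$, since $e^{-z}$ is $1$-Lipschitz for $z\ge0$. (A product-limit $\hat S_C$ differs from $\exp(-\hat\Lambda_C)$ by at most half the sum of the squared jumps of $\hat\Lambda_C$. This is at most $\varepsilon_a/\eta$, because the jumps sum to at most $1/\eta$ and, $\Lambda_C$ being continuous, each is at most $2\varepsilon_a$.) As $\TV(M_i)\lesssim1$, the first term of \eqref{eq:key} is also $\lesssim\varepsilon_a$ in absolute value.

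\medskip\noindent\textit{Its mean.}
Given $X=x$, the first term of \eqref{eq:key} has mean zero by \eqref{eq:facts}, and $Y\hat W$ has mean $\pi SS_C/\hat g=Sg/\hat g$. The function $D$ is non-random and of bounded variation. By Fubini's theorem, the conditional mean of \eqref{eq:key} is $\int S(1-g/\hat g)\dd D=R_a(x)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ate}}]
Let $f_k$ be any function fitted outside fold $k$ with $\norm{f_k}=o_p(1)$. Given the folds and the fit, the sum $n^{-1/2}\sum_{r\in\mathcal T_k}\{f_k(O_r)-Pf_k\}$ has mean zero and variance at most $\norm{f_k}^2$. Its absolute value exceeds $\gamma>0$ with conditional probability at most $\min(1,\norm{f_k}^2/\gamma^2)$, and the expectation of this bound tends to zero. Summing over the $K$ folds,
\begin{equation}\label{eq:cf}
\frac1n\sum_{k=1}^K\sum_{r\in\mathcal T_k}f_k(O_r)=\sum_{k=1}^K\frac{n_k}{n}Pf_k+o_p(n^{-1/2}).
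\end{equation}
Take $f_k=\varphi_j(\hat\nu_{-k})-\varphi_j(\nu)$. By Lemma \ref{lem:key}, B2 gives $\norm{f_k}=o_p(1)$ and B3 gives $Pf_k=P(R_{1,k}-R_{0,k})=o_p(n^{-1/2})$. Hence $\hat\psi_j^{CF}=\Pn\varphi_j(\nu)+o_p(n^{-1/2})$. Since $\varphi_j(\nu)$ is bounded with mean $\psi_j$, the central limit theorem completes the proof.
\end{proof}

\section{Efficiency of the influence function}\label{app:eif}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:eif}}]
Let $\dd P_\theta=(1+\theta h)\dd P$, where $h$ is bounded and $Ph=0$. The scores $h$ of these submodels are dense among the mean-zero functions in $L_2(P)$, which form the nonparametric tangent space \citep[Ch.~25.3]{vaart}. The nuisance parameter $\nu_\theta$ of $P_\theta$ satisfies
$$
\dd\Lambda_{i,\theta}(s)=\frac{1+\theta h(s,i,a,x)}{1+\theta\E(h\mid\tilde T\ge s,a,x)}\dd\Lambda_i(s),
\qquad
\pi_\theta=\frac{1+\theta\E(h\mid a,x)}{1+\theta\E(h\mid x)}\,\pi,
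$$
and the first formula with $i=0$ gives the censoring hazard. All these ratios are $1+O(\theta)$ uniformly. For $\hat\nu=\nu_\theta$ and small $\theta$, it follows that B1 holds with $\eta/2$ and that $\varepsilon_a=O(\theta)$. Both $\norm{1-g/\hat g}_\infty$ and $\TV(\hat\Lambda_i-\Lambda_i)$ are $O(\theta)$, so $R_a=O(\theta^2)$ uniformly in $x$. By Lemma \ref{lem:key},
$$
\psi_j(P_\theta)=P_\theta\varphi_j(\nu_\theta)
=P\varphi_j(\nu_\theta)+\theta P\{h\varphi_j(\nu_\theta)\}
=\psi_j+\theta P(h\tilde\psi_{\psi_j})+O(\theta^2).
$$
Thus $\tilde\psi_{\psi_j}$ is a gradient. Being bounded with mean zero, it lies in the tangent space.
\end{proof}

\section{Proof of further results}\label{app:further}

The two examples below use the same law. Take $t^*=1$, $\pi=1/2$ and $\Lambda_1(s)=\Lambda_2(s)=\Lambda_C(s)=s$, and let $X=(X_1,X_2)$ be uniform on $\{-1,1\}^2$. The nuisance estimates are non-random, and those not specified equal their true values.

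\begin{proof}[\textbf{Proof of Proposition \ref{prop:exp}}]
We still have $\hat\Lambda(t^*)\le1/\eta$. Since $\delta e^{-\delta}\le1-e^{-\delta}$, we have $\dd\hat F_j\le-\dd\hat S$, so also $0\le\hat m(s)\le t^*-s$. The derivation of \eqref{eq:back} is unchanged for the continuous part of $\hat m$. At a jump it gives
$\hat m(s)-\hat m(s-)=\hat m(s)(1-e^{-\delta})-(t^*-s)e^{-\delta}\delta_j$.
Hence $\dd\hat m=-\sum_i\hat H_i\dd\hat\Lambda_i+\dd J$, where $J$ is the pure jump function with jumps
$$
J\{s\}=(t^*-s)\delta_j(1-e^{-\delta})-\hat m(s)(e^{-\delta}-1+\delta).
$$
So \eqref{eq:m} holds with $D-J$ in place of $D$, and \eqref{eq:key} gains the term $-\int S\dd J=-Q_a$. Now $|J\{s\}|\le t^*\delta^2$, and $\delta\le2\varepsilon_a$ because $\Lambda$ is continuous. Therefore
$$
|Q_a|\le\TV(J)\le t^*\sum_{s\le t^*}\delta(s)^2\lesssim\varepsilon_a .
$$
Lemma \ref{lem:key} thus holds with $R_a-Q_a$ in place of $R_a$. The expansion follows from \eqref{eq:cf}, and the sufficient condition from the last display.

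For the example, take $\hat\Lambda_j(s\mid1,x)=\lfloor qs\rfloor/q$ with $q=\lceil n^{1/4}\rceil$. Then B1 and B2 hold, and $R_a=0$ because $\hat g=g$. We have $Q_0=0$. In arm $1$ the jumps are $\delta_j=\delta=1/q$ at $s=1/q,2/q,\dots,1$, and $\hat m(s)\le1-s$ gives
$$
J\{s\}\ge(1-s)e^{-\delta}(e^\delta-1-\delta)\ge\frac{1-s}{2eq^2}.
$$
Since $S\ge e^{-2}$, we get $Q_1\ge(q-1)/(4e^3q^2)$, and so $\sqrt n\,PQ_1\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:vim}}]
In a given fold, put $f=\varphi_j(\hat\nu)-\varphi_j(\nu)$, $u=\hat E^l-E^l$ and $v=\hat\tau_j^l-\tau_j^l$, so that $\hat Z=Z-u$. The constant $\norm{(|Z|-c_0)_+}$ is at most $\norm{u}=o_p(1)$, so $|Z|\le c_0$ almost surely. As in \citet{zm25}, decompose
$$
\hat\phi-\phi=(f-v)\hat Z-\{\varphi_j(\nu)-\tau_j^l\}u,
$$
and note that $\hat Z^2-Z^2=-(Z+\hat Z)u$. By Lemma \ref{lem:key} and the assumptions, both differences are $o_p(1)$ in $L_2(P)$. The functions $u$ and $v$ depend only on $X_{-l}$, while $Z$ and $\varphi_j(\nu)-\tau_j^l$ have mean zero given $X_{-l}$. Using Lemma \ref{lem:key} for $\E(f\mid X)$,
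$$
P(\hat\phi-\phi)=P\{\hat Z(R_1-R_0)\}+P(uv),\qquad P(\hat Z^2-Z^2)=Pu^2 .
$$
Both $P(uv)$ and $Pu^2$ are $o_p(n^{-1/2})$. By \eqref{eq:cf}, $\hat\chi=\chi+O_p(n^{-1/2})$ and
$$
\hat\Gamma-\Omega_j^l\hat\chi=\chi\,\Pn\tilde\psi_{\Omega_j^l}+b_n+o_p(n^{-1/2}).
$$
The right side is $o_p(1)$, since $|b_n|\le c_0\sum_{a,k}P|R_{a,k}|$ and $|R_a|\le c\,\varepsilon_a$. Division by $\hat\chi$ gives the expansion, and the same bound on $b_n$ gives the normal limit.

For the last assertion, let $l=1$, so that $E^l=\tau_j^l=0$ and $\hat Z=Z=X_1$. With $\alpha=n^{-1/3}$ and $\beta=n^{-1/12}/4$, take
$$
\hat\Lambda_j(s\mid1,x)=(1+\alpha)s,\qquad
\hat\pi(1\mid x)=1-\hat\pi(0\mid x)=\frac1{2(1-\beta x_1)}.
$$
Then $R_0=0$ and $R_1(x)=\alpha\beta\kappa_nx_1$, where $\kappa_n=\int S\hat H_j\dd s$ does not depend on $x$ and tends to $\int SH_j\dd s>0$. The hypotheses of the expansion hold, and so does B3, because $PR_1=0$. However, $\sqrt n\,b_n=n^{1/12}\kappa_n/4\to\infty$.
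\end{proof}

\end{document}
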